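\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\B}{\mathbb{B}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\fn}[1]{\textsf{#1}}
\setlist[enumerate]{label=(\roman*),itemsep=1pt}

\title{On Enumerating the Fewest Projected Partial Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An All-SAT solver describes the models of a formula, possibly projected onto $n$
relevant variables, by a list of partial assignments. M\"ohle, Sebastiani and
Biere gave a calculus whose output is complete and free of repetitions, but
comes with no guarantee on its size. We give two repetition-free methods with
such guarantees, treating solver calls as oracle calls. The first returns the
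minimum possible number $s$ of partial assignments. It takes time polynomial in
$s$ and the formula size, and its number of calls is logarithmic in $n+s$. The
second uses no blocking clauses and runs in polynomial space with polynomial
delay. Its partial assignments have length at most $k^2$, where $k$ is the best
achievable maximum length. Both methods are deterministic. Without projection
they call a SAT solver. With projection they call an $\exists\forall$ solver,
which cannot be replaced by a SAT solver unless the polynomial hierarchy
collapses. A randomized variant needs only SAT calls even with projection, if
its expected time may also depend polynomially on the size of a smallest Skolem
circuit.
\end{abstract}

\section{Introduction}

\emph{Propositional model enumeration (All-SAT)} asks for a description of all
assignments satisfying a formula. In image computation, predicate abstraction
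and quantifier elimination, only some variables $X$ of a formula $F(X,Y)$
matter, and the object of interest is the \emph{projection} $f=\exists Y\,F$. As
the total models are usually too many to list, an enumerator reports
\emph{cubes}, that is, partial assignments standing for all their extensions.
Applications that add up weights need every model to be covered exactly once.
The output is then a \emph{disjoint sum of products (DSOP)}, and the subsequent
work depends on the number and length of its cubes.

M\"ohle, Sebastiani and Biere~\cite{MSB} obtain cubes by finding a total model,
shrinking it with the help of $\neg F$, and blocking the result. Their main
theorem states that the final formula $M$ is equivalent to $f$ and that its
cubes contradict each other. As they point out, nothing is guaranteed about
minimality. The distance from the optimum can in fact be exponential.

\begin{example}[Too many cubes]\label{ex:parity}
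Let $F=(y\leftrightarrow x_1\oplus\dots\oplus x_n)$ and $Y=\{y\}$. Then
$f\equiv 1$, so the empty cube alone describes $f$. But a partial assignment
entailing $F$ must assign every variable. A method that first shrinks a model of
$F$ and then projects it therefore reports $2^n$ cubes.
\end{example}

\begin{example}[Too long cubes]
The multiplexer with $a$ address bits and $2^a$ data bits has a DSOP with cubes
of length $a+1$. The cube setting all data bits to true also entails it, and
none of its $2^a$ literals can be dropped (see, e.g., \cite{BKLST}).
\end{example}

Later enumerators remove the blocking clauses~\cite{SSB}, shrink models by
entailment~\cite{FNSS}, or traverse a compiled circuit~\cite{LL}. In circuit
design, Bernasconi et al.~\cite{BCLP} prove that a variant of DSOP minimization
with don't cares is NP-complete and develop heuristics. To our knowledge, none
of these methods bounds the number or length of its cubes in terms of the
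optimum. Better shrinking does not settle the matter. We show that, even without
projection, always recording a shortest available cube can produce exponentially
many cubes where polynomially many suffice.

Asking a solver directly for a small DSOP appears to cost a quantifier
alternation. One asks whether there \emph{exist} cubes that agree with $f$ on
\emph{all} assignments. This is a $\Sigma_2^p$ question without projection and a
$\Sigma_3^p$ question with it. If cubes may overlap, the alternation is
inherent, since DNF minimization is $\Sigma_2^p$-complete~\cite{Umans}. We show
that for disjoint cubes it can be removed.

\paragraph{Our contributions}
We keep both conclusions of the main theorem of~\cite{MSB} and add guarantees on
the output. Running times are relative to an oracle, which is a SAT solver if
$Y=\emptyset$ and an $\exists\forall$ solver otherwise. This is the strength
already needed to test whether a single cube entails $f$~\cite{MSB20}.

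Our first method returns a DSOP with \emph{exactly the minimum} number $s$ of
cubes. It is deterministic, takes time $\poly(|F|,s)$, and makes
$O(\log(|X|+s+1))$ calls (Theorem~\ref{th:min}). It can minimize the total
number of literals instead. A randomized, always correct variant uses only SAT
calls for arbitrary $Y$, in expected time that is also polynomial in the size of
a smallest Skolem circuit (Theorem~\ref{th:sat}). In particular, it finds the
optimum in expected time polynomial in $|F|$ and in the smallest DSOP for $f$
that any run of the calculus of~\cite{MSB} can produce. For every fixed
$\varepsilon>0$, the deterministic method can also be made to run in incremental
polynomial time, with at most $s+s^\varepsilon$ cubes (Corollary~\ref{cor:inc}).

The first method needs memory polynomial in its output. Our second method uses
no blocking clauses and has space and delay polynomial in $|F|$ alone. If $f$
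has a DSOP with cubes of length at most $k$, then every cube it reports has
length at most $k^2$, and $k$ need not be known (Theorem~\ref{th:short}). By a
result of Pabbaraju~\cite{Pab}, this is optimal up to a constant factor among
methods whose cubes are the accepting paths of a decision tree.

Both methods build on known ideas. The first uses the representation of a
function by its Hankel matrices and the equivalence test for weighted
automata~\cite{Sch,Fliess,Tzeng}. That DSOPs have Hankel matrices of small rank
is the reason they can be learned as weighted automata~\cite{BBBKV}. Our step is
to use this representation as a specification against which a SAT solver can
check a whole candidate DSOP. The randomized variant adds the halving technique
of Bshouty et al.~\cite{BCGKT}.

For the second method, the \emph{existence} of a decision tree of depth $k^2$ is
classical, as is the idea of hitting monomials with certificates, due to Nisan
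and Smolensky (see \cite{BdW,Mid}). Kothari et al.~\cite{KKWY} recently hit
maximal monomials with randomized certificates, using a potential summed over
these monomials. Our contribution is a deterministic decision rule that attains
$k^2$ in polynomial time per decision, without computing any monomial or
shortest implicant. The closest algorithmic result we know is by Blanc et
al.~\cite{BKLST}. With an NP oracle and randomization, they shrink a single
model to length $O(C^5)$, where $C$ is the certificate complexity of the
function.

\paragraph{Structure of the paper}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:limits} shows the
limits of shrinking. Section~\ref{sec:tables} develops the encoding behind the
first method, which is formalized, proved correct and generalized in
Section~\ref{sec:min}. Sections~\ref{sec:frac} and~\ref{sec:short} present the
second method. Section~\ref{sec:disc} discusses which parts of the results can
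be strengthened, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Formulae, Cubes and Projection}

Let $\B=\{0,1\}$. The input $F(X,Y)$ is a propositional formula or, more
generally, a Boolean circuit. Its relevant variables are $X=\{x_1,\dots,x_n\}$
with $n\ge1$, its irrelevant variables are $Y$, and its size satisfies
$|F|>|X\cup Y|$. Variables that merely name gates in a CNF encoding are not
counted in $Y$. Throughout, $f=\exists Y\,F$ is viewed as a function
$\B^n\to\B$.

A \emph{cube} is a consistent conjunction of literals, and its \emph{length} is
their number. It is an \emph{implicant} of a function if it entails that
function. A \emph{DSOP} $M$ is a disjunction of pairwise contradicting cubes,
and $|M|$ is the number of its cubes. A \emph{trail} $I$ is an ordered cube over
$X$, and $f|_I$ is the function that remains on the unassigned variables.
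Decision trees test no variable twice on a path. We write
\begin{itemize}[itemsep=1pt]
\item $s$ for the least number of cubes in a DSOP equivalent to $f$, and
\item $k$ for the least integer $k\ge 0$ such that $f$ has a DSOP with all cubes
of length at most $k$.
\end{itemize}

\subsection{Solver Calls}

A \emph{SAT call} takes a circuit and returns a model or reports that there is
none. An \emph{$\exists\forall$ call} takes a circuit $\Phi(A,A')$ and returns
an assignment to $A$ satisfying $\forall A'\,\Phi$ or reports that there is
none. An \emph{oracle call} means a SAT call if $Y=\emptyset$ and an
$\exists\forall$ call otherwise. Time and space bounds include writing the query
and reading the answer, but not the work of the solver. We use the standard fact
that a polynomial-time test can be turned into a circuit in polynomial time.

An enumerator has \emph{polynomial delay} if it spends time $\poly(|F|)$ before
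its first output, between outputs, and after its last output. It runs in
\emph{incremental polynomial time} if, for every $i$, it reports its $i$-th cube
or halts within time $\poly(|F|,i)$.

\section{Limits of Model Shrinking}\label{sec:limits}

Example~\ref{ex:parity} relies on projection. The next construction, based on
the sink function of Chattopadhyay, Mande and Sherif~\cite{CMS}, does not. It
defeats both ideal shrinking and ideal branching.

\begin{proposition}\label{prop:sink}
For every $m\ge5$ there is a DNF $F_m$ with $m+1$ cubes, $n=\binom m2+m$
variables and $Y=\emptyset$ such that $s\le m^2+1$ and the following hold.
\begin{enumerate}
\item An enumerator that always records a shortest implicant of
$F_m\wedge\neg M$, where $M$ is its output so far, reports at least $2^{m-1}$
cubes.
\item Every decision tree for $F_m$ has at least $2^{m-1}/n$ accepting paths.
\end{enumerate}
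\end{proposition}

\begin{proof}
Let $\binom m2$ variables orient the edges of the complete graph on $m$
vertices. Let $S_i$ be the cube of length $m-1$ saying that vertex $i$ is a
sink. These cubes contradict each other. With $m$ further variables, put
$Z=z_1\wedge\dots\wedge z_m$ and $F_m=S_1\vee\dots\vee S_m\vee Z$. The cube $Z$
and the $m^2$ cubes $S_i\wedge z_1\wedge\dots\wedge z_{j-1}\wedge\neg z_j$ form
a DSOP for $F_m$.

A cube containing only sink-free orientations fixes an outgoing edge at every
vertex, hence at least $m$ edges. The sink-free orientations are a fraction
$1-m2^{1-m}\ge1/2$ of all orientations. Therefore
\begin{equation}\label{eq:sinkfree}
\text{every DNF for the sink-free orientations has at least $2^{m-1}$ cubes.}
\end{equation}

(i) Let $C$ be an implicant of $F_m$ of length at most $m-1$. It does not entail
$Z$, so its edge literals force a sink. Consider the vertices with no outgoing
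edge fixed by $C$. If they could be matched to distinct incident edges left free
by $C$, we could orient these edges outwards and avoid a sink. By Hall's
theorem, some $u\ge1$ of these vertices are thus incident with at most $u-1$
free edges. So $C$ fixes at least
\[
u(m-1)-\tbinom u2-(u-1)=m-1+(u-1)(m-2-u/2)
\]
edges. As $m-2-u/2\ge m/2-2>0$, we get $u=1$, which means that $C$ is some
$S_i$. Consequently the enumerator starts by recording $S_1,\dots,S_m$ in some
order. What remains is $Z\wedge\neg S_1\wedge\dots\wedge\neg S_m$, and
\eqref{eq:sinkfree} applies.

(ii) Take a tree with $a$ accepting paths, set all $z_j$ to false, and replace
each maximal subtree without an accepting leaf by a rejecting leaf. Every
rejecting leaf now branches off an accepting path, so there are at most $an$ of
them. Their paths form a DNF for the sink-free orientations, and
\eqref{eq:sinkfree} gives $an\ge2^{m-1}$.
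\end{proof}

\section{Linear Encoding of the Projection}\label{sec:tables}

We will choose all cubes together. For this we need a description of $f$ against
which a candidate DSOP can be checked in polynomial time.
Propositions~\ref{prop:rank}, \ref{prop:product} and~\ref{prop:test} are forms
of known facts on weighted automata~\cite{Sch,Fliess,Tzeng,BBBKV}, and we
include their proofs. All linear algebra in this section is over
$\mathbb F_2$.

For $0\le i\le n$, the \emph{Hankel matrix} $H_i$ has rows $u\in\B^i$, columns
$v\in\B^{n-i}$, and entries $H_i[u,v]=f(uv)$. Let $r_i$ be its rank, and let
$R=r_0+\dots+r_n$.

\begin{proposition}\label{prop:rank}
If $f$ is the exclusive or of $t$ cubes, then $R\le(n+1)t$. In particular,
$R\le(n+1)s$.
\end{proposition}

\begin{proof}
The value of a cube at $uv$ is a function of $u$ times a function of $v$. Hence
$H_i$ is a sum of $t$ matrices of rank one. A DSOP equals the exclusive or of
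its cubes.
\end{proof}

A \emph{table} $T$ consists of the following data:
\begin{itemize}[itemsep=1pt]
\item for each $i$, possibly empty lists $U_i\subseteq\B^i$ and
$V_i\subseteq\B^{n-i}$ of equal length such that the submatrix
$K_i=H_i[U_i,V_i]$ is invertible;
\item the entries of all $K_i$, and the values $f(ubv)$ for $1\le i\le n$,
$u\in U_{i-1}$, $b\in\B$ and $v\in V_i$.
\end{itemize}
Its \emph{size} is $|T|=\sum_i|U_i|$. A matrix of rank $r$ has invertible
submatrices of exactly the orders $0,\dots,r$. Thus a table of size $t$ exists
if and only if $t\le R$. We call $T$ \emph{complete} if $|T|=R$, or equivalently
if $|U_i|=r_i$ for all $i$.

\begin{proposition}\label{prop:find}
One oracle call of size $\poly(|F|,t)$ returns a table of size $t$ or shows that
$R<t$.
\end{proposition}

\begin{proof}
The existential variables describe $t$ pairs consisting of an index $i$ and a
point $uv\in\B^n$. Each pair contributes $u$ to $U_i$ and $v$ to $V_i$. For each
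of the at most $3t^2$ points $p$ whose value the table stores, the existential
variables also describe a claimed value and an assignment $y_p$ to $Y$. The
universal variables describe one further assignment $y$ to $Y$.

The circuit checks that the claimed matrices $K_i$ are invertible, that
$F(p,y_p)=1$ whenever the claimed value is $1$, and that $F(p,y)=0$ whenever it
is $0$. The $y_p$ can be chosen so that the last two checks pass for all $y$
exactly when all claimed values are correct. If $Y=\emptyset$, there are no
universal variables.
\end{proof}

A complete table determines $f$ everywhere. For $1\le i\le n$ and $b\in\B$,
define the matrix
\[
A_i(b)=K_{i-1}^{-1}\cdot\bigl(f(ubv)\bigr)_{u\in U_{i-1},\,v\in V_i},
\]
which can be computed from $T$ in polynomial time.

\begin{proposition}\label{prop:product}
Let $T$ be complete. If $|T|=0$, then $f\equiv0$. Otherwise
$f(x)=A_1(x_1)\cdots A_n(x_n)$ for all $x\in\B^n$.
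\end{proposition}

\begin{proof}
We have $R=0$ exactly if $f\equiv0$. Otherwise all $r_i$ are positive and
$r_0=r_n=1$. For $u\in\B^i$, let $\rho_i(u)$ be the row vector
$(f(uv))_{v\in V_i}$. For the empty word, $\rho_0$ equals $K_0=(1)$, and
$\rho_n(x)=(f(x))$.

Let $u\in\B^{i-1}$. By completeness, the rows indexed by $U_{i-1}$ form a basis
of the row space of $H_{i-1}$. So there is a row vector $\lambda$ with
\[
f(uv')=\sum_{u'\in U_{i-1}}\lambda_{u'}f(u'v')
\qquad\text{for all }v'\in\B^{n-i+1}.
\]
Taking $v'\in V_{i-1}$ gives $\lambda=\rho_{i-1}(u)K_{i-1}^{-1}$. Taking $v'=bv$
with $v\in V_i$ then gives $\rho_i(ub)=\rho_{i-1}(u)A_i(b)$. The claim follows
by induction on $i$.
\end{proof}

\begin{proposition}\label{prop:test}
Given a complete table and cubes $C_1,\dots,C_t$ over $X$, one can decide in
polynomial time, without solver calls, whether $f=C_1\oplus\dots\oplus C_t$.
\end{proposition}

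\begin{proof}
For $u\in\B^i$, let $\chi_j(u)$ be $1$ if $u$ falsifies no literal of $C_j$, and
$0$ otherwise. Put
\[
\sigma_i(u)=\bigl(A_1(u_1)\cdots A_i(u_i),\ \chi_1(u),\dots,\chi_t(u)\bigr),
\]
omitting the first block if $|T|=0$. The vector $\sigma_0$ consists of ones.
Moreover $\sigma_i(ub)=\sigma_{i-1}(u)B_i(b)$, where $B_i(b)$ is block diagonal.
Its blocks are $A_i(b)$ and, for each $j$, the bit saying whether $x_i=b$ is
consistent with $C_j$.

Let $W_i$ be the span of all $\sigma_i(u)$. It has dimension at most $r_i+t$,
and it is spanned by the images of a basis of $W_{i-1}$ under $B_i(0)$ and
$B_i(1)$. Gaussian elimination therefore yields bases of $W_1,\dots,W_n$ in
polynomial time. By Proposition~\ref{prop:product}, the identity in question
says that the coordinates of every $\sigma_n(x)$ sum to zero. This condition is
linear, so it suffices to test it on the basis of $W_n$.
\end{proof}

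We say that a DSOP \emph{fits} $T$ if this test accepts its cubes.

\section{Projected Model Enumeration with Minimum Output}\label{sec:min}

A \emph{cost} is a fixed polynomial-time computable function $c$ from DSOPs over
$X$ to nonnegative integers with $c(M)\ge|M|$. Let $c^*$ be the least cost of a
DSOP equivalent to $f$. Then $s\le c^*$. If $\|M\|$ counts the literal
occurrences in $M$, the following are costs:
\[
|M|,\qquad 1+\|M\|,\qquad (n+1)|M|^2+\|M\|.
\]
The third minimizes first the cubes and then the literals. For all three, $c^*$
is polynomial in $n$ and $s$.

\subsection{Main Algorithm}

The algorithm \fn{EnumerateMinimum} has two phases.

The first phase starts with the empty table and asks for tables of size
$t=1,2,4,\dots$ by Proposition~\ref{prop:find}, until a call fails. Bisection
then finds a table $T$ of maximum size.

The second phase asks for a DSOP $M$ that fits $T$ and has $c(M)\le t$. Such an
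$M$ has at most $t$ cubes. Disjointness, cost and fitting can all be tested in
polynomial time, so this question is a single SAT call of size
$\poly(n,|T|,t)$, whether or not $Y$ is empty. We ask it for $t=0,1,2,4,\dots$
until a call succeeds. We then bisect between the largest failed bound and the
cost of the best DSOP found, and return the last DSOP found.

\subsection{Calculus}

Figure~\ref{fig:rules} abstracts from the order in which bounds are tried.
Non-terminal states have the form $\langle T\rangle$ or $\langle T,M\rangle$.
The initial state holds the empty table, and a terminal state is a formula $M$.
Every execution of \fn{EnumerateMinimum} is a run of this calculus. Successful
calls supply the new tables and DSOPs, and failed calls establish the negative
conditions of \fn{Fit} and \fn{End}.

\begin{figure}[ht]
\centering
\fbox{\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
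\fn{Grow}: & $\langle T\rangle\leadsto\langle T'\rangle$
 & if $T'$ is a table and $|T'|>|T|$\\
\fn{Fit}: & $\langle T\rangle\leadsto\langle T,M\rangle$
 & if no table is larger than $T$, and the DSOP $M$ fits $T$\\
\fn{Improve}: & $\langle T,M\rangle\leadsto\langle T,M'\rangle$
 & if the DSOP $M'$ fits $T$ and $c(M')<c(M)$\\
\fn{End}: & $\langle T,M\rangle\leadsto M$
 & if no DSOP of cost below $c(M)$ fits $T$
\end{tabular}}
\caption{The calculus for minimum output.}\label{fig:rules}
\end{figure}

\subsection{Example}

Let $F=(y\wedge x_1)\vee(\neg y\wedge x_2)$, so that $f=x_1\vee x_2$. The ranks
are $1,2,1$. Rule \fn{Grow} may reach the complete table with $V_0=U_2=(11)$ and
$U_1=V_1=(0,1)$. It gives
\[
K_1=\begin{pmatrix}0&1\\1&1\end{pmatrix},\quad
A_1(0)=(0\ \ 1),\quad A_1(1)=(1\ \ 1),\quad
A_2(0)=\begin{pmatrix}1\\0\end{pmatrix},\quad
A_2(1)=\begin{pmatrix}0\\1\end{pmatrix}.
\]
From here on, $F$ is no longer consulted. Rule \fn{Fit} may choose the three
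total models. For $c(M)=|M|$, rule \fn{Improve} may replace them by
$x_1\vee(\neg x_1\wedge x_2)$. No DSOP with fewer cubes fits, so \fn{End}
applies.

\subsection{Proofs}

\subsubsection{Invariants}

\begin{proposition}\label{prop:inv}
In every reachable non-terminal state, $T$ is a table. In every reachable state
$\langle T,M\rangle$, the table $T$ is complete and $M$ is a DSOP equivalent
to~$f$.
\end{proposition}

\begin{proof}
The empty table is a table. Only \fn{Grow} changes $T$, and it produces a table.
Rule \fn{Fit} requires $|T|=R$, and $T$ is not changed afterwards. Both \fn{Fit}
and \fn{Improve} choose a DSOP that fits a complete table. By
Proposition~\ref{prop:test}, it is equivalent to $f$.
\end{proof}

\subsubsection{Progress and Termination}

\begin{proposition}\label{prop:term}
Some rule applies in every reachable non-terminal state, and every run is
finite.
\end{proposition}

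\begin{proof}
In $\langle T\rangle$, rule \fn{Grow} applies unless $T$ is complete. If it is
complete, \fn{Fit} applies to the disjunction of all total models of $f$. In
$\langle T,M\rangle$, either \fn{Improve} or \fn{End} applies. A run has at most
$R$ applications of \fn{Grow} and at most one of \fn{Fit}. Each application of
\fn{Improve} decreases a nonnegative integer.
\end{proof}

\subsubsection{Equivalence and Optimality}

\begin{theorem}[Correctness and optimality]\label{th:min}
For every $F(X,Y)$ and every cost $c$, each maximal run of the calculus ends in
a formula $M$ such that
\begin{enumerate}
\item $M\equiv\exists Y\,F$;
\item any two cubes of $M$ contradict each other;
\item $c(M)=c^*$.
\end{enumerate}
\fn{EnumerateMinimum} computes such an $M$ deterministically in time
$\poly(|F|,c^*)$ with $O(\log(n+c^*+1))$ oracle calls. These are SAT calls if
$Y=\emptyset$, and SAT or $\exists\forall$ calls otherwise. In particular, for
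$c(M)=|M|$ it returns exactly $s$ cubes in time $\poly(|F|,s)$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:term}, the run ends with \fn{End}, and
Proposition~\ref{prop:inv} gives (i) and (ii). The final table is complete, so
by Proposition~\ref{prop:test} \emph{every} DSOP equivalent to $f$ fits it. The
condition of \fn{End} thus gives (iii).

The first phase makes $O(\log(R+2))$ calls, all with $t\le2R+1$. The second
makes $O(\log(c^*+2))$ calls, all with $t\le2c^*$. Each call is constructed in
time $\poly(|F|,R,t)$. Finally, $R\le(n+1)s\le(n+1)c^*$ by
Proposition~\ref{prop:rank}.
\end{proof}

\subsection{Generalization to Projection with SAT Calls Only}

The method of~\cite{MSB} handles projection with SAT solvers alone. We now
compare with it under the same restriction.

Let $w$ be the least number of implicants of $F$, over $X\cup Y$, whose
projections onto $X$ form a DSOP for $f$. Clearly $s\le w$. Each cube recorded
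by the calculus of~\cite{MSB} is the projection of an implicant of $F$. So any
DSOP for $f$ that it produces has at least $w$ cubes, whatever heuristics are
used.

A \emph{Skolem circuit} computes a map $\gamma\colon\B^n\to\B^{Y}$ with
$F(x,\gamma(x))=1$ for all models $x$ of $f$. Fix a standard encoding of
circuits by bit strings, and let $q\ge1$ be the least length of an encoding of a
Skolem circuit. We have
\begin{equation}\label{eq:qw}
q\le\poly(|F|,w).
\end{equation}
Indeed, a circuit can look up which of the $w$ projected cubes contains $x$ and
return the $Y$-part of that implicant, completed by zeros. In
Example~\ref{ex:parity}, $q$ is polynomial while $w=2^n$.

We use the following theorem of Bellare, Goldreich and Petrank~\cite{BGP}: with
SAT calls, an exactly uniform model of a satisfiable circuit can be drawn in
expected polynomial time. Part (i) below is the halving argument
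of~\cite{BCGKT} applied to Skolem circuits. Related uses of NP oracles in
synthesis are studied by Juba and Meel~\cite{JM}.

\begin{proposition}\label{prop:elim}
A circuit $G(X)\equiv f$ can be computed with SAT calls only
\begin{enumerate}
\item by a randomized algorithm that never errs, takes expected time
$\poly(|F|,q)$, and always returns a circuit of size $\poly(|F|,q)$;
\item deterministically in time $\poly(|F|,w)$, if $F$ is in CNF.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\gamma_e$ be the map encoded by the string $e$, or the zero map if $e$
is not a suitable encoding. Say that $e$ \emph{serves} $x$ if
$F(x,\gamma_e(x))=1$. We maintain a length $\ell$, initially $1$, and a set $E$
of models of $f$, initially empty. Let $D$ be the set of strings in $\B^\ell$
serving all of $E$. Membership in $D$ is decided by a circuit of size
$\poly(|F|,\ell,|E|)$.

A round starts by increasing $\ell$ until a SAT call shows $D\ne\emptyset$. It
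then draws $e_1,\dots,e_{n+1}$ independently and uniformly from $D$ and sets
\[
G(X)=\bigvee_{j=1}^{n+1}F(X,\gamma_{e_j}(X)).
\]
By construction, $G$ entails $f$. If $F\wedge\neg G$ is unsatisfiable, then
$G\equiv f$ and we return $G$. Otherwise we add the $X$-part of a model to $E$.
A Skolem circuit serves all models of $f$, so $\ell\le q$ throughout. This
bounds the size of $G$.

Call a round \emph{good} if $G(x)=1$ for every $x$ served by more than half of
$D$. Each such $x$ is missed with probability at most $2^{-(n+1)}$. So a round
is good with probability at least $1/2$, whatever happened before. A good round
either returns, or adds to $E$ a point served by at most half of $D$. Hence
there are at most $\ell+1$ good rounds for each $\ell$, and $O(q^2)$ in total.

The number of rounds is therefore stochastically dominated by a sum of $O(q^2)$
independent geometric variables with parameter $1/2$. Each fixed moment of this
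sum is polynomial in $q$. Round $j$ takes expected time $\poly(|F|,q,j)$, so the
total expected time is $\poly(|F|,q)$.

(ii) Delete tautological clauses. A cube is then an implicant of $F$ exactly if
it contains a literal of every clause. For $t=1,2,4,\dots$, consider lists of at
most $t$ implicants with pairwise contradicting projections. If the projections
have lengths $\ell_1,\ell_2,\dots$, they cover exactly $\sum_j2^{n-\ell_j}$
models of $f$. Bisection with $O(n)$ SAT calls finds a list maximizing this sum.
Let $G$ be the disjunction of its projections, and return $G$ if $F\wedge\neg G$
is unsatisfiable. This happens at the latest when $t\ge w$.
\end{proof}

\begin{theorem}\label{th:sat}
For arbitrary $Y$, a DSOP for $\exists Y\,F$ with exactly $s$ cubes can be
computed with SAT calls only, by a randomized algorithm that never errs, in
expected time $\poly(|F|,s,q)$. This is at most $\poly(|F|,w)$. If $F$ is in
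CNF, time $\poly(|F|,w)$ is achieved deterministically.
\end{theorem}

\begin{proof}
Compute $G$ by Proposition~\ref{prop:elim}. It has no irrelevant variables, so
Theorem~\ref{th:min} applies to it with SAT calls. The bounds in terms of $w$
follow from \eqref{eq:qw} and $s\le w$.
\end{proof}

\subsection{Generalization to Incremental Output}

\fn{EnumerateMinimum} reports nothing before it has finished. A lower-order
number of additional cubes removes this drawback.

\begin{corollary}\label{cor:inc}
For every fixed $\varepsilon>0$, a DSOP for $f$ with at most $s+s^\varepsilon$
cubes can be enumerated deterministically in incremental polynomial time with
oracle calls.
\end{corollary}

\begin{proof}
Choose an integer $a$ such that \fn{EnumerateMinimum} with $c(M)=|M|$ always
halts within $(|F|(s+1))^a$ steps. Put $b=\lceil1/\varepsilon\rceil$ and
$t_j=\bigl(|F|((jn)^b+1)\bigr)^a$ for $j\ge1$. Simulate the algorithm. If it has
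not halted within $t_j$ steps, then $s>(jn)^b\ge j$, so $f$ has more than $j$
models. At that moment we find one not yet reported by a SAT call, and report it
as a cube of length $n$.

Suppose the simulation returns $M$ after $j$ such reports. Remove these $j$
points from $M$ one at a time, and report the resulting cubes. A cube with one
point removed is a disjoint union of at most $n$ cubes, obtained by splitting
according to the first free variable that differs from the point. The total
number of cubes is thus at most $j+s+j(n-1)=s+jn$. If $j\ge1$, then
$jn<s^{1/b}\le s^\varepsilon$.

For $i\le j$, the $i$-th cube appears in time polynomial in $t_i$. The whole run
ends in time polynomial in $t_{j+1}$. This is incremental polynomial time.
\end{proof}

\section{Fractional Model Shrinking}\label{sec:frac}

We now turn to enumeration in polynomial space. A natural plan is to branch on
the variables of a shortest implicant. However, finding a shortest implicant
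within a given model is $\Sigma_2^p$-hard, even approximately and without
projection~\cite{BKLST}. We use its linear relaxation instead, known in query
complexity as a fractional certificate~\cite{Tal,GSS}.

Let $\kappa$ be the least integer $\kappa\ge0$ such that $f$ has a DNF, not
necessarily disjoint, with all cubes of length at most $\kappa$. Every Boolean
function is represented by a unique multilinear polynomial over $\mathbb F_2$.
We identify its monomials with sets of variables, and call a monomial
\emph{maximal} if no other monomial of the polynomial contains it. Let $d$ be
the degree of the polynomial of $f$, with $d=0$ if $f$ is constant. Since a DSOP
is both a DNF and the sum of its cubes,
\begin{equation}\label{eq:kd}
\kappa\le k\qquad\text{and}\qquad d\le k.
\end{equation}

Let $I$ be a trail, let $g=f|_I$, and let $x$ be a model of $g$. Write
$\Delta(x,z)$ for the set of variables on which $x$ and $z$ differ. For a map
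$\omega\colon X\to[0,1]$, write $\omega(S)=\sum_{v\in S}\omega(v)$. We call
$\omega$ a \emph{fractional implicant of $g$ at $x$} if it vanishes on the
variables of $I$ and
\begin{equation}\label{eq:frac}
\omega(\Delta(x,z))\ge1\qquad\text{for all $z$ with }g(z)=0.
\end{equation}
Its \emph{weight} is $\omega(X)$. The fractional implicants with values in $\B$
correspond exactly to the ways of shrinking $x$ to an implicant of $g$.

\begin{proposition}\label{prop:frac}
Let $g=f|_I$ and $g(x)=1$.
\begin{enumerate}
\item The minimum weight of a fractional implicant of $g$ at $x$ is at most
$\kappa$. It is zero exactly if $g\equiv1$.
\item One of minimum weight, with $\poly(n)$ bits, can be computed
deterministically in time $\poly(|F|)$ with oracle calls.
\item Every fractional implicant $\omega$ of $g$ at $x$ satisfies
$\omega(S)\ge1$ for every nonempty maximal monomial $S$ of $g$.
\end{enumerate}
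\end{proposition}

\begin{proof}
(i) Together, $I$ and $x$ satisfy an implicant of $f$ of length at most
$\kappa$. Giving weight $1$ to its variables outside $I$ satisfies
\eqref{eq:frac}. The zero map satisfies \eqref{eq:frac} exactly if there is no
$z$ with $g(z)=0$.

(ii) We use the following result~\cite[Theorem~6.4.9]{GLS}. Over a rational
polyhedron defined by inequalities of known bounded encoding length, a linear
function can be optimized exactly, given a separation oracle, in time polynomial
in the dimension, that bound and the encoding length of the function. Our
polytope is nonempty and is defined by inequalities with coefficients in
$\{-1,0,1\}$. To separate a rational point $\omega$, first check the bounds on
its coordinates. Then ask for a $z$ with
\[
\omega(\Delta(x,z))<1\quad\text{and}\quad\forall Y\ \neg F(I,z,Y).
\]
This is one oracle call. It returns a violated inequality of \eqref{eq:frac} if
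there is one.

(iii) Fix the variables of $g$ outside $S$ to their values in $x$. No monomial
properly contains $S$, so the coefficient of $S$ remains $1$. The resulting
function is therefore not constant. Hence $g(z)=0$ for some $z$ with
$\Delta(x,z)\subseteq S$, and \eqref{eq:frac} applies.
\end{proof}

For $Y=\emptyset$, the calls in (ii) are SAT calls on $\neg F$ with one linear
side constraint. In this sense, the procedure is a weighted form of the dual
shrinking of~\cite{MSB}.

\section{Projected Model Enumeration in Polynomial Space}\label{sec:short}

\subsection{Algorithm}

We do not round a fractional implicant to a cube. Instead, each variable has an
\emph{activity} $\alpha(v)$, which accumulates along the current branch. At each
node, the activities are raised in proportion to a minimum fractional implicant,
until that of an unassigned variable reaches $1$. This variable is decided next,
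and backtracking is chronological. The procedure in Figure~\ref{fig:short} is
started with the empty trail and $\alpha\equiv0$.

\begin{figure}[ht]
\centering
\fbox{\renewcommand{\arraystretch}{1.15}
\begin{tabular}{rl}
& \fn{EnumerateShort}$(I,\alpha)$\\
1 & \textbf{if} $F\wedge I$ is unsatisfiable \textbf{then return}\\
2 & $x:=$ the model of $f|_I$ obtained in line 1\\
3 & $\omega:=$ a fractional implicant of $f|_I$ at $x$ of minimum weight\\
4 & \textbf{if} $\omega\equiv0$ \textbf{then} report $I$ and \textbf{return}\\
5 & choose $v$ with $\omega(v)>0$ minimizing $\tau:=(1-\alpha(v))/\omega(v)$\\
6 & $\alpha':=\alpha+\tau\omega$\\
7 & \fn{EnumerateShort}$(I\,v,\ \alpha')$\\
8 & \fn{EnumerateShort}$(I\,\neg v,\ \alpha')$
\end{tabular}}
\caption{Enumeration guided by fractional implicants.}\label{fig:short}
\end{figure}

\subsection{Proofs}

\subsubsection{Invariant}

\begin{proposition}\label{prop:act}
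In every call, $0\le\alpha(u)\le1$ for all $u\in X$, and $\alpha(u)=1$ for every
variable $u$ of~$I$.
\end{proposition}

\begin{proof}
This holds initially. If it holds in a call, then $\tau\ge0$. By the choice in
line~5, $\alpha\le\alpha'\le1$ and $\alpha'(v)=1$.
\end{proof}

\subsubsection{Length of the Cubes}

\begin{proposition}\label{prop:len}
Every reported cube has length at most $\kappa d$.
\end{proposition}

\begin{proof}
Let $I_0,\dots,I_L$ be the trails on the branch leading to a reported cube $I_L$
of length $L\ge1$. For $t<L$, let $g_t=f|_{I_t}$, and let $\omega_t$ and
$\tau_t$ be the values computed at $I_t$. The last call receives the activities
$\alpha=\sum_{t<L}\tau_t\omega_t$. By Propositions~\ref{prop:act}
and~\ref{prop:frac}(i),
\begin{equation}\label{eq:total}
L\le\alpha(X)=\sum_{t<L}\tau_t\,\omega_t(X)\le\kappa\sum_{t<L}\tau_t.
\end{equation}

We bound the last sum by following one monomial backwards along the branch. The
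call at $I_{L-1}$ passed lines 1 and~4, so $g_{L-1}$ is not constant. It thus
has a nonempty maximal monomial $S_{L-1}$. The polynomial of $g_{t+1}$ arises
from that of $g_t$ by substituting a constant and collecting terms. So every
monomial of $g_{t+1}$ is contained in a monomial of $g_t$, and hence in a
maximal one. This yields a chain
\[
\emptyset\ne S_{L-1}\subseteq S_{L-2}\subseteq\dots\subseteq S_0
\]
in which each $S_t$ is a maximal monomial of $g_t$. By
Proposition~\ref{prop:frac}(iii), $\omega_t(S_0)\ge\omega_t(S_t)\ge1$ for all
$t<L$. Since no activity exceeds $1$ and $S_0$ is a monomial of $f$,
\[
\sum_{t<L}\tau_t\le\sum_{t<L}\tau_t\,\omega_t(S_0)=\alpha(S_0)\le|S_0|\le d.
\]
Together with \eqref{eq:total}, this gives $L\le\kappa d$.
\end{proof}

\subsubsection{Equivalence, Delay and Space}

\begin{theorem}[Correctness and length]\label{th:short}
For every $F(X,Y)$, \fn{EnumerateShort} terminates, and the disjunction $M$ of
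the reported cubes satisfies
\begin{enumerate}
\item $M\equiv\exists Y\,F$;
\item any two reported cubes contradict each other;
\item every cube has length at most $\kappa d\le k^2$.
\end{enumerate}
The algorithm is deterministic and has delay and space $\poly(|F|)$. It makes
SAT calls if $Y=\emptyset$, and SAT or $\exists\forall$ calls otherwise.
\end{theorem}

\begin{proof}
The variable chosen in line~5 is unassigned, because $\omega$ vanishes on the
variables of $I$. So the calls form a decision tree of depth at most $n$, whose
leaves partition $\B^n$. At an unreported leaf, $f|_I\equiv0$. At a reported
leaf, $f|_I\equiv1$ by Proposition~\ref{prop:frac}(i). This proves (i) and (ii).
Item (iii) follows from Proposition~\ref{prop:len} and \eqref{eq:kd}.

Next we bound the size of the numbers. Write $\omega(u)=p(u)/P$ with integers
$p(u)$ and $P$ of $\poly(n)$ bits. Then
$\alpha'(u)=\alpha(u)+(1-\alpha(v))\,p(u)/p(v)$. If $Q$ is a common denominator
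of $\alpha$, then $Q\,p(v)$ is one of $\alpha'$. As the depth is at most $n$,
all activities have $\poly(n)$ bits. By Proposition~\ref{prop:frac}(ii),
lines~1--6 thus take polynomial time. Only the current branch is stored, so the
space is polynomial.

A call either returns in line~1 or has a reported cube in its subtree. Hence
only $O(n)$ calls are entered or left before the first report, between two
reports, and after the last report. So the delay is polynomial.
\end{proof}

As in Theorem~\ref{th:sat}, one can first compute $G$ by
Proposition~\ref{prop:elim}(i). After this randomized preprocessing, the
conclusions (i)--(iii) hold with SAT calls only, and with delay and space
$\poly(|F|,q)$.

\section{Discussion}\label{sec:disc}

\paragraph{The oracles are needed.}
If $f\equiv1$, then $s=1$ and $k=0$, and both methods must report the empty cube
within polynomial time. Otherwise they never report it. So any algorithm with
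the guarantees of Theorem~\ref{th:min} or~\ref{th:short} decides whether
$f\equiv1$ in polynomial time. This problem is coNP-complete for $Y=\emptyset$
and $\Pi_2^p$-complete in general. Dropping the SAT solver in the first case
would give $\mathrm P=\mathrm{NP}$. Using only a SAT solver in the second would
give $\Pi_2^p=\mathrm P^{\mathrm{NP}}$. Likewise, expected time $\poly(|F|,s)$
in Theorem~\ref{th:sat} would give
$\Pi_2^p\subseteq\mathrm{RP}^{\mathrm{NP}}\subseteq\Sigma_2^p$, by stopping the
algorithm after twice its time bound for $s=1$.

\paragraph{Disjointness is needed.}
Let $Y=\emptyset$ and let $t$ be given in unary. Running \fn{EnumerateMinimum}
with a clock decides whether $F$ has a DSOP with at most $t$ cubes, or with at
most $t$ literals. Both problems therefore lie in $\mathrm P^{\mathrm{NP}}$. In
contrast, it is $\Sigma_2^p$-complete to decide whether a given DNF has an
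equivalent DNF with at most $t$ literal occurrences~\cite{Umans}. So
Theorem~\ref{th:min} with the cost $1+\|M\|$ has no counterpart for the
redundant enumeration of~\cite{MSB}, unless
$\Sigma_2^p=\mathrm P^{\mathrm{NP}}$.

\paragraph{The square is needed for decision trees.}
For every $m\ge2$, Pabbaraju~\cite[Theorem~1]{Pab} constructs a function with
$k=O(m)$ and a counter-model $z$ such that every cube containing $z$ and
entailing $\neg f$ has length $\Omega(m^2)$. Take any decision tree for it, and
contract the subtrees without accepting leaves as in
Proposition~\ref{prop:sink}. The path of $z$ has length $\Omega(m^2)$, and its
last inner node lies on an accepting path. Thus some accepting path has length
$\Omega(k^2)$. This argument does not cover enumerators whose cubes do not form
a tree.

\paragraph{What the bounds do not say.}
Our bounds do not include the time spent inside the solver. The queries of the
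first method grow polynomially with the output, and we make no claim about
practical performance. The second method controls the length of its cubes but
does not minimize their number. By Proposition~\ref{prop:sink}(ii), no method
whose cubes form a tree can bound that number by a polynomial in $s$ and $|F|$.

\section{Conclusion}\label{sec:concl}

Repetition-free projected enumeration can be made exactly optimal, in time
polynomial in the input and the optimal output, with the oracle needed to check
a single cube. With the same oracle, polynomial space and polynomial delay
suffice for a maximum cube length that is at most the square of the optimum. We
leave open whether cubes that do not form a tree allow a subquadratic bound with
polynomial delay, and whether Theorem~\ref{th:sat} can be made deterministic for
arbitrary circuits.

\end{document}
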